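# Near-Optimal Deterministic Competitive Ratios on Every Map for the Canadian Traveler Problem with Unrestricted Blockages and Location-Independent Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Canadian Traveler Problem (CTP) with remote sensing, an agent can learn whether an edge is blocked either by walking to it or by paying to sense it. We study deterministic policies on undirected graphs with positive weights, where any set of edges may be blocked and sensing costs do not depend on the agent's location. We give a polynomial-time policy whose competitive ratio, on every $n$-vertex input, is within a factor $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$ of the best deterministic ratio for that input. CTP without remote sensing is a special case. We also show that the "always sense" policy, testing each path from the source onward, has exactly the optimal worst-case sensing cost among deterministic policies that verify a path before moving.

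## 1 Introduction

Navigation with an unreliable map requires two kinds of decisions: what to find out next, and how to pay for finding it out. [Bnaya *et al.*, 2009] formalized this by adding priced remote sensing to CTP. They solved some special cases and proposed heuristics for general graphs. They left open whether an efficient policy can decide when and where to sense almost as well as an optimal one.

We answer the worst-case form of this question. We measure a policy by its competitive ratio, which compares its travel and sensing costs with the length of the shortest unblocked path. Some maps force a ratio linear in the number of vertices $n$, while others allow a constant ratio. A useful policy should do well on every map that allows it.

Our main result (Theorem 2) is a single polynomial-time policy that comes within a factor $n^{o(1)}$ of the best deterministic policy for the given map and sensing costs. The competing policy may use unlimited computation and may interleave sensing with motion. We know of no earlier sublinear factor of this kind, even without remote sensing.

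We assume that the graph is undirected with positive weights, that every edge may be blocked, and that sensing costs depend only on the edge. We do not claim to approximate the optimal expected cost for given blocking probabilities.

## 2 The Canadian Traveler Problem

The input is a connected simple undirected graph $G=(V,E)$ with $n\ge3$ vertices, a source $s$, a target $t\ne s$, rational weights $w(e)>0$, and sensing costs $SC(e)\ge 0$, each rational or infinite. A *scenario* $\omega$ is any set of blocked edges that leaves $t$ reachable. The other edges are *open*, and $d(\omega)$ is the weight of a shortest open $s$–$t$ path.

The agent pays $w(e)$ to cross an open edge and sees the status of all edges incident to its location. It may also pay $SC(e)$ to learn the status of any edge $e$. We may therefore take $SC(e)=0$ for edges incident to $s$.

All policies are deterministic and reach $t$ in every scenario. Let $cost(\pi,\omega)$ be the total cost of policy $\pi$, and define

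$$CR(\pi)=\max_\omega\frac{cost(\pi,\omega)}{d(\omega)},\qquad CR^*=\inf_\pi CR(\pi).$$

For $\Lambda\ge d(\emptyset)$, let

$$\Phi(\Lambda)=\inf_\pi\ \max_{\omega:\,d(\omega)\le\Lambda}cost(\pi,\omega).$$

Clearly $\Phi(\Lambda)\le CR^*\Lambda$.

For an example, take a path $v_1,\dots,v_k,t$ whose edges have weight $1/k$ and sensing cost $k$. Join $s$ to each $v_i$ by an edge of weight $1+2i/k$. Taking the open edge $(s,v_i)$ of highest index and then following the path gives ratio at most 2.

Now block every edge $(v_i,v_{i+1})$. The FSSN scheme of [Bnaya *et al.*, 2009] follows a shortest path not known to be blocked. It either senses remotely or visits $v_1,\dots,v_k$ in turn. Its ratio is thus at least $k/4$, whichever sensing policy it uses.

### 2.1 Related work

[Papadimitriou and Yannakakis, 1991] posed the problem of achieving a given ratio on a given map. They proved it PSPACE-complete in a model where the input specifies the uncertainty of each edge. [Fried *et al.*, 2013] proved that stochastic CTP is PSPACE-complete, and that location-dependent sensing is NP-hard even on disjoint paths. We make no hardness claim for our model.

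Positive results on competitive ratios concern the worst member of a class of graphs. With at most $k$ blockages, the optimal ratio is $2k+1$ on general graphs [Westphal, 2008], 9 on unit-weight outerplanar graphs [Beaudou *et al.*, 2024], and $\Theta(\sqrt k)$ on unit-weight solid grids [Bergé *et al.*, 2026]. Matching the best algorithm on each graph separately is called *universal optimality* [Haeupler *et al.*, 2024].

The always-sense policy belongs to the LazySP family [Dellin and Srinivasa, 2016]. Its forward version is edge-optimal among algorithms that grow a shortest-path tree from $s$ [Mandalika *et al.*, 2018]. Under random blockages it is asymptotically optimal over worst-case multigraphs [Haghtalab *et al.*, 2018]. Theorem 1 compares it, on each graph, with policies that may sense any edge and return any open path.

We use several established ideas. Lemma 1 applies deletion and contraction of bipolar orientations [de Fraysseix *et al.*, 1995]. Our sensing rule is a rent-or-buy form of dual growth [Goemans and Williamson, 1995]. Our budgets adapt region growing [Awerbuch and Peleg, 1990]. Recursion over distance scales was used for physical exploration by [Awerbuch *et al.*, 1999].

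## 3 A lower bound and an exact special case

### 3.1 Networks

A *network* is an acyclic orientation of a subgraph of $G$ in which every vertex lies on a directed $s$–$t$ path. Its *depth* is the largest weight of such a path.

**Lemma 1** *Let $D$ be a network of depth at most $\Lambda$. For every policy there is a scenario with $d(\omega)\le\Lambda$ in which every arc of $D$ is revealed by the time an open $s$–$t$ path is known. Moreover, for some directed tree $F\subseteq D$ rooted at $s$, the policy pays at least*

$$w(F)+\sum_{(a,b)\in D,\ a\notin F}SC(a,b).$$

**Proof:** Block all edges outside $D$, and decide the arcs of $D$ one at a time as they are revealed. Maintain the multigraph obtained by deleting blocked arcs and contracting open ones. Call its vertices *classes*. Block an arc from class $a$ to class $b$ if $a$ has another outgoing arc and $b$ has another incoming arc. Otherwise open it. Two properties are preserved:

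1. The multigraph is acyclic. Its only source contains $s$ and its only sink contains $t$.
2. Within a class, each vertex that is $s$ or the head of an undecided arc has an open directed path to each vertex that is $t$ or the tail of an undecided arc.

Deletion clearly preserves both. A contracted arc is the only arc leaving $a$ or the only arc entering $b$. Thus no loop is created, and no path enters the merged class in $b$ and leaves it in $a$. This gives acyclicity and property 2. If $a$ is the source, no other arc enters $b$, so the merged class is the source. Otherwise it retains an incoming arc of $a$. The sink is symmetric.

The source and sink merge only when a single arc remains. Hence all arcs are revealed, and property 2 gives $d(\omega)\le\Lambda$.

The agent is always in the source class. An arc revealed locally is therefore seen from its tail, which has an open directed path from $s$. The open edges form a forest, so the agent has crossed every edge of that path. Let $F$ be the union of these paths. Every arc with tail outside $F$ was sensed remotely. □

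### 3.2 Sensing before moving

A *sense-first* policy stays at $s$ until it knows an open $s$–$t$ path. The *forward always-sense* policy repeatedly takes a shortest path not known to be blocked and senses its first unknown edge. When the path has no unknown edge, the agent follows it, at travel cost $d(\omega)$.

**Theorem 1** *For every input as in Section 2 and every $\Lambda\ge d(\emptyset)$, forward always-sense minimizes, among deterministic sense-first policies, the worst sensing cost over scenarios with $d(\omega)\le\Lambda$. This cost equals the maximum of $SC(D)$ over networks of depth at most $\Lambda$.*

**Proof:** Lemma 1 gives the lower bound. For the upper bound, let $e_1,\dots,e_N$ be the sensed edges. Let $P_i$ be the planned path and $d_i$ the optimistic distance from $s$ when $e_i$ is sensed.

For $i=N,\dots,1$, let $Q_i$ be the initial part of $P_i$ that ends at the first vertex, from the head of $e_i$ onward, that is $t$ or lies on a later $Q_k$. Put $p(z)=d_k(z)$, where $k$ is the largest index with $z\in Q_k$.

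Consider an arc $(a,b)$ of $Q_i$. If $a$ precedes the head of $e_i$, it has a verified shortest path, and its distance never changes again. Otherwise $a$ lies on no later $Q_k$. In both cases $p(a)=d_i(a)$. Distances never decrease, so

$$p(b)\ge d_i(b)=p(a)+w(a,b).$$

The union of the $Q_i$ is thus acyclic. Every vertex in it is reachable from $s$, and every vertex except $t$ has an outgoing arc. It is a network of depth at most $p(t)\le d(\omega)$ containing all sensed edges. □

## 4 CTP with sensing in the general case

Two difficulties arise once the agent may move. Following the order of Theorem 1 can require many trips between distant places. Also, the resulting network may contain shortcuts that let a competing agent inspect it cheaply. We now describe *Budgeted Trials Navigation* (BTN), whose explorations can be turned into networks that are expensive for every agent.

Set

$$B=\left\lceil e^{\sqrt{\ln n\ln\ln n}}\right\rceil,\qquad J=\lceil\log_B4n\rceil,\qquad \varepsilon=n^{-4}.$$

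We write $\alpha$ for any factor bounded by $\exp(O(\sqrt{\log n\log\log n}))$. Both $B^{O(1)}$ and $(\log n)^{O(J)}$ are such factors.

BTN runs in phases with guesses $L=d(\emptyset),2d(\emptyset),4d(\emptyset),\dots$. Within a phase, lengths and sensing costs are rescaled to

$$\ell(e)=1+\lfloor nw(e)/L\rfloor,\qquad c(e)=n\,SC(e)/L.$$

From now on, lengths and distances refer to $\ell$. A simple path of weight at most $L$ has length less than $2n$.

### 4.1 The policy

BTN maintains a rooted tree $T$ of open edges. Each phase starts with $T=\{s'\}$, where $s'$ is a dummy vertex at the same location as $s$, joined to it by a known open edge. We count a vertex among its own ancestors and descendants.

A *frontier edge* is an edge $(a,b)$ with $a\in T$ and $b\notin T$, even if it is known to be blocked. Let $h_T(b)$ be the distance from $b$ to $t$ in $G-V(T)$. For an edge $y=(u,v)$, let $U_y$ be the set of descendants of $v$ if $y$ is an edge of $T$, and the empty set otherwise.

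Given an earlier tree $T_0$, the set $Active(j,y,T_0)$ consists of the frontier edges $(a,b)$ satisfying both conditions below:

- Either $(a,b)=y$, or $a\in U_y$ and $\ell(a,b)\le B^j$.
- $h_T(b)\le h_{T_0}(b)+B^j$.

A phase is the call $Trial(J,(s',s),\{s'\})$ of Algorithm 1, with no budget. We call it the *top* trial. As soon as $t$ is added to $T$, the agent walks there along $T$ and stops.

**Algorithm 1** One phase of BTN

```
procedure Trial(j, y, T0)
  pay a fee of ε
  if j = 0
    Resolve(y); if y is open, add it to T
  else
    repeat B times: Round(j-1, Active(j, y, T0))

procedure Round(j, Y)
  T0 = T; Z = ∅
  sort Y in depth-first order of the tails
  for i = 0, 1, 2, ... while Y ≠ ∅              // pass i
    foreach y in Y
      if Active(j, y, T0) = ∅
        remove y from Y
      else
        run Trial(j, y, T0) with budget ε·2^i
        if the trial ran to completion
          move the edges it added from T to Z
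          remove y from Y
  extend T by a shortest-path forest of Z grown from V(T)
```

The procedure $Resolve(y)$ decides whether to sense $y=(u,v)$. If the status of $y$ is known, it does nothing. Otherwise it views the edges of $T$ as line segments and *paints* the unpainted points of the tree path from $u$ to $s$, nearest to $u$ first. It stops at the first of two events:

- The total paint laid for $y$ in this phase reaches $c(y)$. The agent senses $y$ remotely.
- The whole path is painted. The agent walks along $T$ to $u$ and sees $y$.

An edge is unpainted whenever it is added or re-added to $T$.

The *work* of a trial is the sum of its fees and paint, including those of nested calls. Work is only bookkeeping. At the instant its work reaches its budget, a trial is *cut off*. This also ends all calls nested in it and leaves $T$ as it is. Whenever a trial of $y$ ends, in any way, an agent inside $U_y$ walks up to the tail of $y$.

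Thus a cut-off trial keeps the vertices it found. A completed trial releases them until the end of the round.

### 4.2 Progress and cost

**Lemma 2** *If $d(\omega)\le L$, the top trial cannot complete without reaching $t$.*

**Proof:** Fix a shortest open $s$–$t$ path $P$, preceded by the dummy edge, and suppose that $t$ is never added. The *lead* of $T$ is the edge of $P$ following the last vertex of $P$ in $T$. Let $v$ be its head, and let $\lambda$ be the length of $P$ from $v$ to $t$. Put $\Psi(T)=2\lambda-h_T(v)$, so that $0\le\Psi<4n$.

If $V(T)\subseteq V(T')$, then $h_T(v)\le\lambda-\lambda'+h_T(v')$. Therefore

$$\Psi(T)-\Psi(T')\ \ge\ (\lambda-\lambda')+\big(h_{T'}(v')-h_T(v')\big), \tag{1}$$

and both terms are nonnegative.

Say that $y$ *holds the lead* if the lead is $y$ or has its tail in $U_y$. Suppose that $y$ holds the lead but the lead is not in $Active(j,y,T_0)$. Then one term of (1), applied to $T_0$ and the current tree, exceeds $B^j$.

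We prove two claims by induction on $j$:

(a) A completed level-$j$ trial that starts with its edge holding the lead ends with $\Psi\le\Psi(T_0)-B^j$.

(b) A completed level-$j$ round whose initial set $Y$ contains the lead decreases $\Psi$ by at least $B^j$.

For (a) with $j=0$, the lead is added and $\lambda$ decreases by at least 1. For $j>0$, all new vertices enter $U_y$, so $y$ keeps the lead. If the lead is inactive at the start of some round, we are done. Otherwise (b) applies to all $B$ rounds.

For (b), let $K$ be the tree just before the final extension. Some edge $y$ of the initial set $Y$ holds the lead in $K$. When $y$ left $Y$, the tree was a subtree of $K$ with the same $U_y$, so $y$ held the lead then too. Either the lead was inactive, or $y$ had just completed a trial starting from that tree. In both cases a tree with $\Psi\le\Psi(T_0)-B^j$ occurred, and the final tree contains all its vertices.

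Applying (a) to the top trial contradicts $B^J\ge4n$. □

Let $I$ be the maximum of 6 and the largest number of passes in any round of the phase. Lemma 4 will show that $I=O(\log n)$. Put $\rho_j=B(4BI)^j$, and note that $B^j\le\rho_{j-1}$.

**Lemma 3** *For the edge $y$ of a level-$j$ trial, $U_y$ stays within tree distance $\rho_j$ of the head of $y$ during that trial. A phase with work $W$ has rescaled cost at most $(2JBI^2+1)W+2\rho_J$.*

**Proof:** The radius is 0 at level 0. Consider a round inside a level-$j$ trial of $y$. If its set is $Y=\{y\}$, it produces radius at most $\rho_{j-1}$. Otherwise its passes add at most $B^j+\rho_{j-1}$ to the radius, and so does its final extension. The edge $y$ receives at most $I$ trials of $B$ rounds each. Its radius is thus at most $4BI\rho_{j-1}=\rho_j$.

Paint covers all sensing costs. Apart from the final walk, of length at most $2\rho_J$, the agent crosses only fully painted edges. Fix an edge $e$ during one stay in $T$. It suffices to show that $e$ is crossed downward at most $JBI^2$ times.

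Say that a trial of $y$ *covers* $e$ if $U_y$ contains the lower end of $e$ at some time during the trial. Then a trial of $y$ in the same round was in progress when $e$ was added. So there are at most $I$ covering trials per level, and their rounds have at most $JBI^2$ passes in all.

At a downward crossing, take the outermost trial in progress whose edge has its tail below $e$. Its parent covers $e$. In the current pass of that parent, edges with tails below $e$ are consecutive. While they are handled, the agent never returns above $e$. Each pass therefore accounts for at most one downward crossing. □

## 5 Comparison with an optimal policy

Fix a phase. We turn an $\alpha^{-1}$ fraction of its work into a lower bound for all policies. We first select the work, then place it in a shallow network, and finally remove the shortcuts.

### 5.1 Selecting payments

A trial in pass $i$ is a *candidate* if $i=0$ or its edge receives another trial in pass $i+1$. Select the top trial. Recursively, in each round of a selected trial, select the candidates of one pass whose candidates have the largest total work. These are the *children* of the trial.

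Candidates do not run to completion. Hence, whenever all trials in progress are selected, $T$ is a subtree of the final tree $T^*$. Tree distances and ancestors below refer to $T^*$ without $s'$.

For a selected trial $A$, write $y_A=(u_A,v_A)$ for its edge, $T_A$ for its argument $T_0$, and $h_A=h_{T_A}$. Its *territory* $U(A)$ is $U_{y_A}$ when $A$ ends. Two facts follow from the algorithm.

**(F1)** $U(A)$ is disjoint from $T_A$ and contains the territories of the children of $A$. Selected trials of the same level have disjoint territories.

**(F2)** The edge of a child still has an active edge at the end of the child's pass.

For (F1), a territory consists of vertices permanently added below $y_A$ during the round that called $A$. For (F2), pass 0 does not change the tree. In later passes, the edge has an active edge at its next turn, and between its turns its active set can only shrink.

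**Lemma 4** *The phase takes polynomial time, $I=O(\log n)$, and $\rho_J\le\alpha n$. Its work is at most $\alpha$ times the sum of 1 and the paint of the selected level-0 trials. For each oriented edge, at most $JB$ of these trials lay paint.*

**Proof:** We may argue about any finite prefix of the phase, treating its end as a cut-off. The work of pass $i\ge1$ is at most twice that of the candidates in pass $i-1$. So each round has at most $2I$ times the work of its selected trials. Consequently $W$ is at most $(2I)^J$ times the selected fees and paint.

Call a child *fresh* if its edge differs from its parent's. The tail of its edge then lies in the parent's territory. By (F1), an oriented edge has at most $JB$ fresh trials.

A completed round with $Y=\{y\}$ reveals $y$. Thus a trial of $y$ can lay paint for $y$ only in its first round, which then has at most one child. Each fresh trial of $y$ therefore contains at most one selected level-0 trial that paints for $y$.

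The top trial and each fresh trial contain at most $2B^J$ selected trials with the same edge. There are thus $O(n^3JB^2)$ selected trials, with total fee $O(1)$. Their paint lies on $T^*$, whose length is at most $nB^J$. Hence $W\le(2I)^Jn^{O(1)}$.

A round with $I$ passes has work at least $2^{I-2}\varepsilon$. These two bounds imply $I=O(\log n)$ and $W=n^{O(1)}$. The fees then bound the number of trials by a polynomial. The remaining claims follow from the choice of $B$ and $J$. □

A *payment* is a selected level-0 trial that lays paint. Classify each point of its paint by its distance from the tail of its edge. Points at distance less than 1 have total length at most $n$. The others fall into $O(\log n)$ classes $[R,2R)$ with $R\le\rho_J$.

Choose the class with the most paint, and let the *value* $q(x)$ of payment $x$ be its paint in that class. Keep only the most valuable payment for each oriented edge. Call the resulting set $X_0$, and identify each payment with its oriented edge. Then $q(x)\le c(x)$ and

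$$W\le\alpha\,(n+q(X_0)). \tag{2}$$

**(F3)** Payments whose tails lie within tree distance $R/2$ of one vertex have total value at most $2R$.

Indeed, the lowest common ancestor of these tails is within $R$ of each of them. All their counted paint lies on the first $2R$ units of its path to $s$.

### 5.2 Building a shallow network

Let $X_0(A)$ be the payments of $X_0$ made during $A$. A *route* for $x\in X_0(A)$ starts at $u_A$, descends through $y_A$ along $T^*$ to the tail of $x$, crosses $x$, and continues to $t$. If $x=y_A$, the descent is empty. After its first vertex, a route must avoid $T_A$. It may use edges that are blocked in the actual scenario.

Given a set $X$ of payments, let $S(A)$ be the set of vertices of $U(A)$ that are ancestors of tails in $X\cap X_0(A)$. Put $\Delta_j=84B\rho_j$.

**Lemma 5** *For each selected trial $A$ of level $j$, there is a set $X\subseteq X_0(A)$ with $q(X)\ge4^{-j}q(X_0(A))$, a route for each member of $X$, and a function $f$ on the route vertices other than $u_A$, such that:*

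*(i) $h_A\le f\le h_A+\Delta_j$, and $f(a)\ge\ell(a,b)+f(b)$ for every route arc other than $y_A$.*

*(ii) For every selected level-$i$ trial $A'$ within $A$, including $A$, the function $f$ varies by at most $\Delta_i+2\rho_i$ on $S(A')$.*

*(iii) If the union of the routes has a path from the head of $x\in X$ to the tail of $x'\in X$, then the innermost trial containing both has $x$ in an earlier round than $x'$.*

**Proof:** For $j=0$, continue from $v_A$ along a shortest path avoiding $T_A$, and take $f=h_A$.

For $j>0$, put $H=h_A(v_A)$ and $\Gamma=14\rho_j$. Apply induction to each child $C$, obtaining routes and a function $f_C$.

*Step 1: separating the children of one round.* Let $T'$ be the tree at the start of the round, and write $h'=h_{T'}$. Since $y_C$ was active, $h'(v_C)\le h_A(v_C)+B^j$. If $z$ lies at distance $a$ from $v_C$ along a route of $C$, then $f_C(z)\le f_C(v_C)-a$. Hence

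$$h_A(z)\le h'(z)\le f_C(z)\le h_A(z)+B^j+\Delta_{j-1}\le h_A(z)+\Gamma. \tag{3}$$

The *extent* of $C$ consists of $U(C)$ and the vertices of its routes, each route being taken from $v_C$ until just before it first meets another child's territory in this round.

Keep each child independently with probability $1/2$. Let $g$ be the distance to $t$ after deleting $T'$ and the kept territories. Call $z$ *safe* if $g(z)\le h_A(z)+\Gamma$, with $g=\infty$ on deleted vertices. Fix a shortest-path tree for $g$. Its path from a safe vertex to $t$ contains only safe vertices.

We claim that the extent of every unkept child $C$ is safe. By (F2), at the end of its pass some active edge has its head $b$ within $2\rho_{j-1}$ of $v_C$ through $U(C)$. Since $g(b)\le h'(b)+B^{j-1}$, we get

$$g(v_C)\le h'(v_C)+5\rho_{j-1}\le h_A(v_C)+\rho_j.$$

Let $z$ be in the extent. All vertices of $U(A)$ have $h_A\ge H-\rho_j$. If $h'(z)<H-\rho_j$, a shortest path from $z$ avoiding $T'$ therefore also avoids $U(A)$, and $z$ is safe by (3).

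Otherwise $z$ is joined to $v_C$, within the extent, by a path of length $a\le3\rho_j+\Delta_{j-1}$. This is clear for $z\in U(C)$. For a route vertex it follows from $a\le f_C(v_C)-h'(z)$ and $h_A(v_C)\le H+\rho_j+B^j$. Using $I\ge6$,

$$g(z)\le h_A(z)+2a+\rho_j\le h_A(z)+7\rho_j+2\Delta_{j-1}\le h_A(z)+\Gamma.$$

This proves the claim.

For each routed payment $x$ of a child $C$, find the first vertex of its route, from the head of $x$ onward, that lies in another child's extent. Fix one such child. Let $x$ *survive* if $C$ is kept and this other child, if there is one, is not. This has probability at least $1/4$. Fix an outcome in which at least a quarter of the value survives.

Follow each surviving route past its payment to the first safe vertex, and then follow the shortest-path tree of $g$. From $v_C$ until just before that vertex, the route lies in the extent of $C$ and of no other child.

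*Step 2: joining the rounds.* Let $X$ consist of the survivors of all rounds, and prepend to each route its tree path from $u_A$. Process the rounds from last to first. If a route, from the head of its payment onward, meets a route of a later round, let it follow that route from the first meeting.

Partition the route vertices other than $u_A$ into blocks $1,\dots,3B$, and define a function $f_0$ on them. For round $k$:

- Block $3k-2$ contains the vertices of routes of rounds $\ge k$ that were in $T$ at the start of round $k$ and are in no earlier block. Here $f_0$ is $H+2\rho_j$ minus the tree distance from $v_A$.
- Block $3k-1$ contains the sets $S(C)$ of this round. It also contains the unsafe vertices that follow payments on this round's routes and lie on no later round's route. Each belongs to one child $C$, and $f_0=f_C$.
- Block $3k$ contains the safe vertices of this round's routes that lie on no later round's route. Here $f_0=g$.

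In every block, $h_A\le f_0\le h_A+\Gamma$.

No arc leads to an earlier block. For tree arcs, this holds because parents enter $T$ no later than their children and each $S(C)$ is closed under ancestors within $U(C)$. From its payment onward, a route of round $k$ avoids the tree present at the start of that round, and hence blocks up to $3k-2$. Once safe, it stays safe until it joins a later route.

An arc within a block is, respectively, a tree arc, an arc of one child's routes, or an arc of the shortest-path tree. It satisfies $f_0(a)\ge\ell(a,b)+f_0(b)$.

Every arc between blocks satisfies $\ell(a,b)+h_A(b)\le h_A(a)+\Gamma$. For tree arcs and edges $y_C\ne y_A$, use $\ell\le\rho_j$. For the others, use (3) or safety.

Define $f=f_0+2\Gamma(3B-m)$ on block $m$. This proves (i), since $6B\Gamma=\Delta_j$.

On $S(C)$, the functions $f$ and $f_C$ differ by a constant. On $U(A)$, the function $h_A$ varies by at most $2\rho_j$. This proves (ii).

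The head of a round-$k$ payment lies in block $3k-1$ or later. Its tail is $u_A$ or lies in block $3k-1$ or earlier. Thus no path leads from a payment to one of an earlier round. A path between payments of the same round stays in block $3k-1$, within one child's routes. Induction gives (iii). □

### 5.3 Removing shortcuts

Apply Lemma 5 to the top trial, and call the resulting set $X_1$. Put $\delta=R/4$ and $\theta_j=2R\cdot50^j$.

**Lemma 6** *If $q(X_1)>\theta_J$, there is a network $D'$ whose directed paths have length $O(B\rho_J)$, and a set $X'\subseteq X_1$ of its arcs, such that:*

*(i) $q(X')\ge(q(X_1)-\theta_J)/(24JB)$.*

*(ii) For every vertex $z$, the payments of $X'$ whose tails are within directed distance $\delta$ from $z$ in $D'$ have total value at most $2\theta_J$.*

**Proof:**

*Step 1: choosing a level.* For $j=1,\dots,J$ in turn, consider each selected level-$j$ trial. If its unassigned payments in $X_1$ have value above $\theta_j$, assign them to it. At most $\theta_J$ remains unassigned.

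Fix the level $j$ that receives the most value. Call the trials that receive payments at this level *heavy*, and discard all other payments. Each child of a heavy trial now has value at most $\theta_{j-1}$. For $j=1$ this uses (F3).

A payment in such a child $C$ is *near* if its tail is within tree distance $\delta$ of $u_C$, and *far* otherwise. In each child keep only the more valuable kind. In each heavy trial $A$ also discard the payment $y_A$, if present. For the remaining set $X$,

$$q(X)\ge\frac{q(X_1)-\theta_J}{3J},$$

and each heavy trial has value at least $\theta_j/2-2R\ge24\theta_{j-1}$. From now on, payments and the sets $S(\cdot)$ refer to $X$.

*Step 2: ordering the trials.* Let $S$ be the set of all ancestors of tails in $X$. Form a subgraph $D$ of the union of the routes by keeping the tree arcs within $S$, the arcs of $X$, and one outgoing arc of each vertex outside $S\cup\{t\}$. It is acyclic. At each vertex other than $t$, designate one outgoing arc of $D$ as its *pointer*.

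The *address* of a trial is the sequence of round numbers leading to it from the top. Addresses are ordered lexicographically.

**(O)** Let $C\ne C'$ be selected trials of the same level. If $D$ has a path from $S(C)$ or the head of a payment of $C$, to $S(C')$ or the tail of a payment of $C'$, then $C$ has a strictly smaller address.

To prove this, extend the path to end with a payment of $C'$. If it starts at the head of a payment of $C$, use Lemma 5(iii). If it starts at $z\in S(C)$, its first payment $x$ has its tail below $z$. If $x$ is in $C$, use Lemma 5(iii) again.

Otherwise, let $C_1$ and $C_2$ be the children of the innermost common trial that contain $C$ and $x$, respectively. The ancestors of the tail of $x$ lie in $T_{C_2}\cup U(C_2)$. Since $z\in U(C_1)$, fact (F1) gives $z\in T_{C_2}$. So $C_1$ belongs to an earlier round than $C_2$, and Lemma 5(iii) handles the rest of the path.

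Give each heavy trial $A$ an independent random label $k(A)$. It equals $\infty$ with probability $1/2$, and each of $1,\dots,B$ with probability $1/(2B)$. The *core* of $A$ consists of $v_A$ and the vertices of $S(A)$ that are ancestors of tails of payments of $A$ in rounds up to $k(A)$.

**(C)** Let $N$ be a core, or the set $S(C)$ of a child of a heavy trial. A path in $D$ between vertices of $N$ contains no vertex of $S\setminus N$.

Suppose that it contains such a vertex $o$. By acyclicity it does not end at the root of $N$, so we can extend it to end with a payment defining $N$. The first payment from $o$ onward has its tail below $o$. By (O), it is also one of the payments defining $N$. Since $o\notin N$, the vertex $o$ must be a proper ancestor of the root of $N$. This gives a cycle.

*Step 3: choosing payments.* We use the following terms for a heavy trial $A$.

- Its *drain* is part of the pointer path from $v_A$. It starts at the last vertex of that path in the core of $A$, and stops at the first vertex in another core or at $t$.
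- Its *entries* are $v_A$ and the endpoints of drains that stop in its core.
- The *segment* of a payment $x$ of $A$ is $x$ followed by pointers. It stops at $t$ or at the first vertex in $S(A')$ for another heavy trial $A'$.
- A vertex $z\in S(A)$ *spoils* the payments of $A$ whose tails are within tree distance $2\delta$ of $z$. It also spoils all payments of the child whose territory contains $z$, if any.

By (F3), one vertex spoils value at most $2\theta_{j-1}$.

Retain a payment of $A$ if it was made in round $k(A)$, its segment ends at $t$ or in a trial labeled $\infty$, and no entry of $A$ spoils it. The first two conditions hold with probability at least $1/(4B)$.

Let $A_1,A_2,\dots$ be the other heavy trials whose sets $S(A_i)$ are met by the pointer path from $v_A$. Let $z_i$ be its first vertex in $S(A_i)$. If $z_i$ is outside the core of $A_i$, then (C), applied to a path from $v_{A_i}$ through $z_i$, shows that the pointer path never enters that core. Thus the drain can stop only at some $z_i$ or at $t$.

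The drain reaches $z_i$ only if none of $A_1,\dots,A_{i-1}$ is labeled $\infty$. That event has probability $2^{1-i}$ and is independent of $k(A_i)$. The expected value lost because of $v_A$ and the drain of $A$ is therefore at most

$$\Big(1+\sum_{i\ge1}2^{1-i}\Big)\frac{2\theta_{j-1}}{2B}=\frac{3\theta_{j-1}}B.$$

Summed over the heavy trials, this is at most $q(X)/(8B)$. Fix labels for which the retained set $X'$ has value at least $q(X)/(8B)$. This proves (i).

*Step 4: constructing $D'$.* Take every drain and every retained segment, together with the tree path from $s$ to its start. Call a vertex *forward* if it has an outgoing arc among these paths.

If a drain or segment stops at a core vertex that is not forward, add reversed tree arcs from there up to the first forward ancestor. Since $v_A$ is forward, these arcs stay in the core. Let $D'$ be the resulting graph. All its vertices are reachable from $s$, and all except $t$ have an outgoing arc.

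By (O), a walk in $D'$ meets the sets $S(A)$ of heavy trials in increasing order of address. We claim that after a forward vertex of a core, it visits only forward vertices of that core.

Consider consecutive visits $a,b$ to the core, with $a$ forward. The intervening walk lies in $D$, and by (C) its internal vertices are outside $S$. If its first arc belongs to one of the added tree paths, that arc ends at $b$, which is forward. Otherwise it belongs to a drain or segment of the same heavy trial. Vertices outside $S$ have only their pointers, so the walk follows this drain or segment to $b$. Neither stops in its own core, so $b$ is again forward.

Thus a walk has at most one stretch of reversed arcs per heavy trial, and $D'$ is acyclic. Each stretch has length at most $\rho_j$ and raises $f$ by at most $\Delta_j+2\rho_j$, by Lemma 5(ii). There are $B^{J-j}$ addresses at level $j$. Every directed path therefore has length at most

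$$2n+\Delta_J+B^{J-j}(\Delta_j+3\rho_j)=O(B\rho_J).$$

*Step 5: proving (ii).* Let $C$ be a child of a heavy trial $A$, and suppose $C$ has a retained payment. Its *region* is the set of vertices of $D'$ whose pointer path first meets $S$ in $S(C)$. Regions are disjoint.

We claim that only $y_C$ enters this region. For arcs of the added tree paths this is immediate. A reversed arc entering it would come from a core vertex below $S(C)$ but outside it. That vertex leads to a payment of another child in a round at most $k(A)$, contradicting (O).

Any other entering arc belongs to a drain or segment that goes on to $S(C)$. The possibilities are excluded as follows:

- The drain of $A$ never returns to its core.
- Another trial's drain would create an entry that spoils $C$.
- Another trial's retained segment cannot end in $A$, since $k(A)\ne\infty$.
- A retained segment of another child of $A$ would contradict (O).
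- By (C), a segment of $C$ can enter the region only through the payment $y_C$.

Now suppose that a path of length at most $\delta$ leads from $z$ to the tail of a retained payment $x$ of $C$. At most one child has $z$ in its region, and it contributes at most $\theta_{j-1}$.

For any other child, either $x=y_C$ or the path contains $y_C$. In the first case $x$ is near. In the second, append $x$ to the path. The first payment after $y_C$ is reached along tree arcs and belongs to $C$ by (O). That payment is near, so $x$ is near too.

Since $v_A$ does not spoil $x$, we have $y_C\ne y_A$, and $u_C$ lies in the core of $A$. On the path from $z$ to $u_C$, take the longest final stretch of tree arcs and reversed arcs within this core. Let $b$ be its first vertex. The tail of $x$ is within tree distance $2\delta$ of $b$, so $b$ is not an entry.

If $b\ne z$, the preceding arc must therefore belong to the segment of a retained payment $x'$ of $A$. Then $b$ is forward, so the rest of the path lies in $D$. By (O), $x'$ belongs to $C$. This gives a cycle through $u_C$ and $x'$, which is impossible.

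Hence $b=z$. By (F3), all these payments together have value at most $2R$. The total is at most $\theta_{j-1}+2R\le2\theta_J$. □

### 5.4 The guarantee

**Theorem 2** *Consider CTP on an undirected graph with positive weights and location-independent sensing costs, where any set of edges that leaves $t$ reachable may be blocked. BTN is deterministic, runs in polynomial time, and on every $n$-vertex input satisfies*

$$CR(\mathrm{BTN})\le\exp\!\big(O(\sqrt{\log n\log\log n})\big)\cdot CR^*,$$

*where $CR^*$ is the best deterministic competitive ratio for that input.*

**Proof:** We first show that a phase with guess $L$ satisfies

$$q(X_1)\le\alpha\Big(n+\frac nL\Phi(\alpha L)\Big). \tag{4}$$

Since $\theta_J\le\alpha n$, we may assume that Lemma 6 applies. In the original weights, $D'$ has depth at most $\alpha L$.

Take any policy $\pi$. Lemma 1 gives a scenario with $d(\omega)\le\alpha L$ and a directed tree $F\subseteq D'$. Let $\sigma$ be the sum of $c(e)$ over the arcs of $D'$ with tails outside $F$. Then

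$$\ell(F)+\sigma\le n+\frac nL\,cost(\pi,\omega).$$

Place thresholds on the distance from $s$ in $F$, with spacing $\delta$ and a uniformly random offset. Mark $s$ and the head of every arc that crosses a threshold. For some offset, at most $1+\ell(F)/\delta$ vertices are marked. Every vertex of $F$ is within directed distance $\delta$ from a marked vertex. By Lemma 6(ii) and $q\le c$,

$$q(X')\le\sigma+2\theta_J\big(1+\ell(F)/\delta\big)\le16\cdot50^J\big(\sigma+\delta+\ell(F)\big).$$

Since $\delta\le\alpha n$ and $\pi$ was arbitrary, Lemma 6(i) yields (4).

Lemma 5 gives $q(X_0)\le4^Jq(X_1)$. Combining this with (2), (4) and Lemma 3, the actual cost of the phase is at most

$$\alpha\big(L+\Phi(\alpha L)\big).$$

By Lemma 2, the last guess is less than $2d(\omega)$, so the guesses sum to less than $4d(\omega)$. The ratio bound follows from $\Phi(\Lambda)\le CR^*\Lambda$ and $CR^*\ge1$. The number of phases is polynomial in the input size, and Lemma 4 bounds the time of each. □

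## 6 Discussion and future work

When every edge may be blocked and sensing costs are location independent, one efficient policy nearly matches the best deterministic competitive ratio on every undirected map. Making remote sensing infinitely expensive gives the same result for basic CTP. The guarantee is asymptotic, and we have not evaluated BTN experimentally.

Several questions remain. The factor $n^{o(1)}$ comes from losses at each level of the recursion, and we do not know whether a polylogarithmic or constant factor is possible. Lemma 1 blocks all edges outside a network, so the analysis does not cover edges guaranteed to be open or a limit on the number of blockages. Its adversary is adaptive, so it gives no comparison with randomized policies against an oblivious adversary. Finally, the distance-dependent costs of [Bnaya *et al.*, 2009] make the choice of vantage point part of the problem, and appear to need a different lower bound.

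## References

[Awerbuch and Peleg, 1990] B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

[Awerbuch *et al.*, 1999] B. Awerbuch, M. Betke, R. L. Rivest, and M. Singh. Piecemeal graph exploration by a mobile robot. *Information and Computation*, 152(2), 1999.

[Beaudou *et al.*, 2024] L. Beaudou, P. Bergé, V. Chernyshev, A. Dailly, Y. Gerard, A. Lagoutte, V. Limouzy, and L. Pastor. The Canadian Traveller Problem on outerplanar graphs. In *MFCS*, 2024.

[Bergé *et al.*, 2026] P. Bergé, V. Chernyshev, M. Marin, A. Pyrko, and L. Salaün. Tight asymptotic competitive ratio for the Canadian Traveller Problem on unit-weighted grids. arXiv:2610.13712, 2026.

[Bnaya *et al.*, 2009] Z. Bnaya, A. Felner, and S. E. Shimony. Canadian Traveler Problem with remote sensing. In *IJCAI*, 2009.

[de Fraysseix *et al.*, 1995] H. de Fraysseix, P. Ossona de Mendez, and P. Rosenstiehl. Bipolar orientations revisited. *Discrete Applied Mathematics*, 56, 1995.

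[Dellin and Srinivasa, 2016] C. M. Dellin and S. S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. In *ICAPS*, 2016.

[Fried *et al.*, 2013] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner. Complexity of Canadian traveler problem variants. *Theoretical Computer Science*, 487:1–16, 2013.

[Goemans and Williamson, 1995] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2), 1995.

[Haeupler *et al.*, 2024] B. Haeupler, R. Hladík, V. Rozhoň, R. E. Tarjan, and J. Tětek. Universal optimality of Dijkstra via beyond-worst-case heaps. In *FOCS*, 2024.

[Haghtalab *et al.*, 2018] N. Haghtalab, S. Mackenzie, A. D. Procaccia, O. Salzman, and S. S. Srinivasa. The provable virtue of laziness in motion planning. In *ICAPS*, 2018.

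[Mandalika *et al.*, 2018] A. Mandalika, O. Salzman, and S. S. Srinivasa. Lazy receding horizon A* for efficient path planning in graphs with expensive-to-evaluate edges. In *ICAPS*, 2018.

[Papadimitriou and Yannakakis, 1991] C. H. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84:127–150, 1991.

[Westphal, 2008] S. Westphal. A note on the k-Canadian Traveller Problem. *Information Processing Letters*, 106(3):87–89, 2008.
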